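# On the Sample Size Needed to Classify Weakly Dependent Populations in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Average distance classifiers separate two weakly dependent populations in $\mathbb R^D$ with a fixed number of observations, provided the difference shows up in known small blocks of variables. We ask what happens when the difference is arbitrary. We consider populations supported in a ball of radius $O(\sqrt D)$, at Wasserstein distance at least $\sqrt D$, and satisfying a Poincaré inequality with constant $\kappa$. When $\kappa$ is a large multiple of $\log D$, every classifier needs $\exp(cD/\log D)$ observations in the worst case, although the Bayes risk is zero. When $\kappa=D^\beta$ with $0<\beta<1$, the required number is $e^{\Theta(D)}$. We also determine how this curse of dimensionality sets in for nonlinear factor models. Suppose both populations are Lipschitz images of a known, nonnegatively curved factor that can be coarsely described with $O(D)$ bits. For $\kappa$ between a large constant and $\log D$, the worst-case sample size is then $D^{\exp(\Theta(\kappa))}$. The upper bounds are attained by an average distance classifier with a learned dissimilarity, which is not computationally efficient.

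## 1 INTRODUCTION

Suppose that $X_1,\dots,X_n$ and $Y_1,\dots,Y_n$ are independent samples from unknown distributions $F_1$ and $F_2$ on $\mathbb R^D$. A new observation $Z$ comes from either one with probability $1/2$. We write $\Delta$ for the misclassification probability of a classifier, averaged over the training data.

When $D$ is large and the coordinates are weakly dependent, distances between observations are nearly constant. Hall et al. (2005) and Chan and Hall (2009) used this fact to show that average distance classifiers can have $\Delta\to0$ with $n$ fixed. Roy, Sarkar and Dutta (2020) went beyond differences in location and scale. They split the coordinates into $B$ blocks of bounded sizes $D_b$ and used the dissimilarity
$$h_\gamma^B(u,v)=B^{-1}\sum_{b=1}^B\gamma\big(D_b^{-1}\|u_b-v_b\|^2\big).$$
Their gSAVG classifier has $\Delta\to0$ under two main conditions. Weak dependence must make $h_\gamma^B$ concentrate, and the average energy distance between the block marginals must stay away from zero. Related results are given by Roy et al. (2022) and, for two-sample tests, by Zhu and Shao (2021).

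Each of these methods detects a wider class of differences than the one before, and each relies on weak dependence. One may therefore hope that weak dependence is all that matters, so that a dissimilarity learned from a moderate sample would detect any large difference. The following example shows that this is false.

**Example 1.** Let $t=\lfloor D/(2400\log D)\rfloor$. Take a $t$-dimensional flat torus which has no nonzero frequency shorter than $\sqrt t/10$, but has exponentially many of length at most $2\sqrt t$. Draw two Gaussian trigonometric polynomials from the torus to $\mathbb R^D$ with these frequencies, and fix them. Let $F_1$ and $F_2$ be the two images of the uniform distribution. With the choices made in Section 3, the following statements hold.

- With high probability, every 1-Lipschitz statistic has variance $O(\log D)$ under either population. For independent standard normal coordinates the bound is $1$.
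- With high probability, the two supports are at distance at least $\sqrt D$.
- Averaged over the polynomials, $\exp(cD/\log D)$ observations cannot be told apart from pure Gaussian noise.

We measure dependence by the Poincaré constant $\kappa$ and separation by the Wasserstein distance. We study the class of all bounded, separated pairs with a given $\kappa$, defined by (B1)–(B3) below. We also study its subclass of nonlinear factor models with a known factor, defined by (C1)–(C3). The worst-case sample sizes are as follows.

| Poincaré constant | Necessary | Sufficient |
|---|---|---|
| $C_0\le\kappa\le\log D$ | $D^{\exp(c\kappa)}$ | $D^{\exp(C\kappa)}$ (factor models) |
| $\kappa=C_0\log D$ | $\exp(cD/\log D)$ | $\exp(CD)$ |
| $\kappa=D^\beta$, $0<\beta<1$ | $\exp(c\beta D)$ | $\exp(CD)$ |

The lower bounds hold within the factor models, and hence also for the full class.

The doubly exponential growth in the first row is very different from the Gaussian case. Lipschitz functions of $N(0,\kappa I_D)$ are approximated by polynomials of degree $O(\kappa)$, which leads to sample sizes $D^{O(\kappa)}$. Bizeul and Klartag (2025) give entropy and regression bounds of this type for Gaussian and log-concave measures. Chen, Li, Li and Meka (2022) construct Lipschitz images of a Gaussian that are far from a target in Wasserstein distance but cannot be distinguished from it efficiently, under a cryptographic assumption. Our lower bounds are unconditional and apply to all classifiers.

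Section 2 introduces the classifier and gives the upper bounds. Section 3 gives the lower bounds, and Section 4 lists what remains open. The proofs are in the supplementary material at the end.

## 2 AVERAGE DISTANCE CLASSIFIER WITH A LEARNED DISSIMILARITY

Let $\mathcal F$ be a finite dictionary of 1-Lipschitz functions on $\mathbb R^D$. Write $\bar f_X$ and $\bar f_Y$ for the two sample means of $f$. Choose $\hat f\in\mathcal F$ to maximize $\bar f_Y-\bar f_X$, and put $h(u,v)=(\hat f(u)-\hat f(v))^2$. Define
$$T_1(Z)=\frac1n\sum_{i}h(Z,X_i)-\frac1{2n^2}\sum_{i,l}h(X_i,X_l),$$
and define $T_2(Z)$ in the same way from the $Y_i$. We assign $Z$ to $F_1$ if $T_2(Z)>T_1(Z)$, and to $F_2$ otherwise.

This is the scale adjusted rule of Chan and Hall (2009) for the dissimilarity $h$, with $n^2$ in place of $n(n-1)$. It picks the class whose sample mean of $\hat f$ is closer to $\hat f(Z)$.

### 2.1 Behavior under Weak Dependence

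Let $W_1$ and $W_2$ denote the Wasserstein distances for the Euclidean norm. Fix $R\ge2$, and let $D\ge 2$ and $\kappa\ge1$. We make the following assumptions, where $U\sim F_j$ and $j=1,2$.

**(B1)** $\|U\|\le R\sqrt D$ almost surely.

**(B2)** $\operatorname{Var}f(U)\le\kappa\,E\|\nabla f(U)\|^2$ for every smooth $f$.

**(B3)** $W_1(F_1,F_2)\ge\sqrt D$.

The constant in (B3) only fixes the scale. Assumptions (B2) and (B3) are block-free versions of the conditions of Roy, Sarkar and Dutta (2020). For each of their three choices of $\gamma$, the map $x\mapsto\gamma(x^2)$ is 1-Lipschitz. So $h_\gamma^B$ is $B^{-1/2}$-Lipschitz in each argument, which has two consequences.

First, (B2) gives $\operatorname{Var}h_\gamma^B(U,V)\le2\kappa/B$ for independent observations $U,V$ and for every partition. Thus $\kappa=o(D)$ gives the concentration used in their analysis.

Second, their average energy distance equals $\int f\,d(F_2-F_1)$ with $f(u)=Eh^B_\gamma(u,X_1)-Eh^B_\gamma(u,Y_1)$. It is therefore at most $2W_1(F_1,F_2)/\sqrt B$. So their separation condition, for any partition into bounded blocks, implies (B3) after rescaling.

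Call a set of distributions a *net* for a class $\mathcal P$ if every member of $\mathcal P$ is within $W_1$-distance $0.03\sqrt D$ of one of them. The next lemma follows the idea of Yatracos (1985).

**Lemma 2.1.** *Let $\mathcal P$ be a class of distributions satisfying (B1) and (B2), with a net of size $m$. There is a dictionary, depending only on the net, such that $\Delta\le17\kappa/D$ for all $F_1,F_2\in\mathcal P$ satisfying (B3), whenever $n\ge512R^2\log(4m^2D)$.*

### 2.2 Nonlinear Factor Models

High-dimensional data are often modelled as linear images of a vector of factors (Bai and Saranadasa, 1996). We allow arbitrary Lipschitz images. Throughout, $\varepsilon=10^{-3}$.

A *factor space with constant $\kappa$* is a complete connected Riemannian manifold $(\mathcal M,d)$, of any dimension and without boundary, with a probability measure $\nu=e^{-\Psi}\mathrm{vol}$, where $\Psi$ is smooth. For $\Theta\sim\nu$ we require the following.

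**(C1)** $\mathrm{Ric}+\nabla^2\Psi\ge0$.

**(C2)** $\operatorname{Var}f(\Theta)\le\kappa\,E\|\nabla f(\Theta)\|^2$ for every bounded Lipschitz $f$.

**(C3)** Some measurable map $q:\mathcal M\to\mathcal M$ with at most $e^{10D}$ values has $E\,d^2(\Theta,q(\Theta))\le\varepsilon^2D$.

Condition (C1) holds for smooth positive log-concave densities and for uniform distributions on spheres and flat tori. Condition (C3) says that the factor, like an observation, carries $O(D)$ bits at a fixed resolution per coordinate. The distribution $N(0,I_D)$ satisfies all three conditions with $\kappa=1$.

A population is *generated by $\mathcal M$* if it is the law of $g(\Theta)$ for a 1-Lipschitz map $g:\mathcal M\to\mathbb R^D$ with $\|g\|\le R\sqrt D$. Such populations satisfy (B1) and (B2). The factor space is known to the classifier, and the two maps are not.

To apply Lemma 2.1, we show that every bounded Lipschitz feature map on $\mathcal M$ has small effective rank. We begin with a case in which a stronger inequality is available. A law satisfies $\mathrm{LSI}(K)$ if $\operatorname{Ent}(f^2)\le2K\,E\|\nabla f\|^2$ for all smooth $f$. For a random vector $W$ and an independent standard normal vector $G$, put
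$$\mathrm{mmse}_\tau(W)=E\big\|W-E[W\mid W+\sqrt\tau\,G]\big\|^2.$$

**Lemma 2.2.** *Let $W$ be a random vector in a Euclidean space of any dimension. Suppose that $\|W\|\le R\sqrt D$ and that its law satisfies $\mathrm{LSI}(K)$ with $K\ge1$. For $0<\tau\le1$, put $\ell=1+\lceil(4K/\tau)\log(4R^2D/\tau)\rceil$. Then some linear subspace $S$ of dimension at most $e\,4^\ell$ satisfies $E\operatorname{dist}^2(W,S)\le2\,\mathrm{mmse}_\tau(W)$.*

Counting eigenvalues through a log-Sobolev inequality is a known technique (see Milman, 2018). It cannot be applied to $\nu$ directly, because a Poincaré inequality does not control the log-Sobolev constant.

Instead we run a diffusion on $\mathcal M$ for a time $T$. By (C1), its law given the starting point satisfies $\mathrm{LSI}(2T)$, so Lemma 2.2 gives a subspace for each starting point. By (C3), there is a time $T\le e^{C\kappa}$ at which the diffusion loses very little further information about its start. The subspace then varies slowly with the starting point, and (C2) forces it to be almost constant. The use of entropy increments to compare nearby heat kernels follows Benjamini et al. (2015).

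**Lemma 2.3.** *Let $\mathcal M$ be a factor space with constant $\kappa$. Let $\Phi$ be a 1-Lipschitz map from $\mathcal M$ to a Euclidean space of any dimension, with $\|\Phi\|\le R\sqrt D$. Then there is a linear subspace $S$ with*
$$\dim S\le D^{\exp(C\kappa)}\quad\text{and}\quad E\operatorname{dist}^2(\Phi(\Theta),S)\le25\varepsilon^2D,$$
*where $C$ depends only on $R$.*

These lemmas lead to the upper bounds.

**Theorem 2.4.** *There is a constant $C$, depending only on $R$, for which the following hold.*

*(a) There is a dictionary such that $\Delta\le17\kappa/D$ for every pair satisfying (B1)–(B3), whenever $n\ge e^{CD}$.*

*(b) For every factor space $\mathcal M$ with constant $\kappa$, there is a dictionary such that $\Delta\le17\kappa/D$ for every pair generated by $\mathcal M$ and satisfying (B3), whenever $n\ge D^{\exp(C\kappa)}$.*

In particular, for bounded $\kappa$, part (b) gives perfect classification from polynomially many observations.

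## 3 LIMITS OF ALL CLASSIFIERS

We now construct the populations of Example 1. Fix integers $1\le s\le t$ and $r\ge1$, and put
$$Q=(2rt/s)^s,\qquad\sigma^2=sr^2/t.$$

A small Poincaré constant requires a torus with no short frequencies. A hard classification problem requires many frequencies of moderate length, spread evenly over all directions. The next lemma provides both. Tori without short frequencies were used by Khot and Naor (2006) as obstructions to metric embeddings. Spaces that combine expansion with many slow eigenfunctions appear in Barak et al. (2015).

**Lemma 3.1.** *There are a prime $p$, a vector $a\in\mathbb Z^t$, and a symmetric probability distribution $\pi$ on the lattice*
$$L=\{v\in\mathbb Z^t:\langle a,v\rangle\equiv0\ (\mathrm{mod}\ p)\}$$
*with the following properties.*

1. *Every nonzero $v\in L$ has $\|v\|^2\ge s/100$.*
2. *If $V\sim\pi$, then $\|V\|_1\le2sr$ and $E\langle V,x\rangle^2\le2\sigma^2\|x\|^2$ for all $x\in\mathbb R^t$.*
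3. *$\sum_v\pi(v)^2\le2Q^{-9/10}$.*

Let $\mathcal M$ be the flat torus $\mathbb R^t/(2\pi\mathbb Z^t+2\pi\mathbb Z\,a/p)$, with all distances multiplied by $4\sigma\sqrt D$ and with the uniform measure. Let $\xi_1$ and $\xi_2$ be independent copies of the random map
$$\xi(\theta)=\sum_{v}\sqrt{\pi(v)}\,\big(\alpha_v\cos\langle v,\theta\rangle+\beta_v\sin\langle v,\theta\rangle\big),$$
where all $\alpha_v,\beta_v$ are independent $N(0,I_D)$ vectors. This map is well defined on $\mathcal M$. It is a random projection of a manifold, as in Baraniuk and Wakin (2009). Given $\xi_j$, let $F_j$ be the law of $\xi_j(\Theta)$.

**Lemma 3.2.** *Suppose that $t\log(128sr)\le D/800$.*

*(a) $\mathcal M$ is a factor space with constant $1600\,r^2D/t$.*

*(b) With probability at least $1-4e^{-D/400}$, both maps $\xi_j$ are 1-Lipschitz on $\mathcal M$ and bounded by $2\sqrt D$, and their images are at distance at least $\sqrt D$.*

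*(c) Let $\Theta_1,\dots,\Theta_m$ be independent uniform points, independent of $\xi$. The joint law of $\xi(\Theta_1),\dots,\xi(\Theta_m)$ is within total variation distance $m\sqrt D\,Q^{-9/20}$ of the law of $m$ independent $N(0,I_D)$ vectors.*

The source of the double exponential can be seen by taking $r=1$. A Poincaré constant $\kappa$ requires dimension $t\asymp D/\kappa$. The hypothesis of the lemma then allows $s=e^{c\kappa}$, and $Q$ is about $D^s$.

**Theorem 3.3.** *There are absolute constants $c,C_0,D_0>0$ with the following property. Let $D\ge D_0$, and suppose that either*

*(a) $C_0\le\kappa\le\log D$ and $n\le D^{\exp(c\kappa)}$, or*

*(b) $C_0\log D\le\kappa\le D$ and $\displaystyle n\le\exp\Big(cD\,\frac{\log(\kappa/\log D)}{\log D}\Big)$.*

*Then there is a factor space $\mathcal M$ with constant $\kappa$ such that every classifier, even one that knows $\mathcal M$, has*
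$$\Delta\ge\tfrac12-\tfrac1D$$
*for some pair generated by $\mathcal M$. This pair satisfies (B1)–(B3) with $R=2$, and its two supports are at distance at least $\sqrt D$.*

For these pairs a perfect dissimilarity exists. With $\hat f(u)=\min\{\operatorname{dist}(u,\operatorname{supp}F_1),\sqrt D\}$, the classifier of Section 2 makes no errors even when $n=1$. All the difficulty lies in finding the dissimilarity.

Let $N(D,\kappa)$ be the least $n$ for which some classifier has $\Delta\le1/4$ on all pairs satisfying (B1)–(B3). Let $N_f(D,\kappa)$ be the least $n$ such that every factor space with constant $\kappa$ has a classifier with $\Delta\le1/4$ on all its generated pairs satisfying (B3). Both are nondecreasing in $\kappa$, and $N_f\le N$. Theorems 2.4 and 3.3 together give the main result.

**Theorem 3.4.** *Fix $R\ge2$ and $0<\beta<1$. There are constants $c,C_0,C>0$, not depending on $\beta$, such that for all large $D$,*
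$$\begin{aligned}
D^{\exp(c\kappa)}&\le N_f\le D^{\exp(C\kappa)} &&\text{if } C_0\le\kappa\le\log D,\\
e^{cD/\log D}&\le N_f\le N\le e^{CD} &&\text{if } C_0\log D\le\kappa\le D/100,\\
e^{c\beta D}&\le N_f\le N\le e^{CD} &&\text{if } D^\beta\le\kappa\le D/100.
\end{aligned}$$
*In particular, along any sequence $1\le\kappa_D\le D/100$, the sample size $N_f$ is polynomially bounded if and only if $\kappa_D$ is bounded. Also, $\log N_f\le D^{o(1)}$ if and only if $\kappa_D=o(\log D)$.*

Dividing the data by $\sqrt\kappa$ restates the lower bounds for populations with Poincaré constant $1$, the same as that of $N(0,I_D)$.

- A gap of $\delta\sqrt D$ between the supports, for a small fixed $\delta$, can require $D^{\exp(c/\delta^2)}$ observations.
- A gap of $\sqrt{D/(C_0\log D)}$ can require $\exp(cD/\log D)$ observations.
- A gap of $D^{0.49}$ can require $e^{\Omega(D)}$ observations.

The singularity of our populations plays no role in the lower bounds. Adding $N(0,I_D/16)$ noise to the data cannot help a classifier. It produces smooth positive densities with Poincaré constant at most $\kappa+1/16$, at $W_1$-distance at least $\sqrt D/2$.

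## 4 CONCLUDING REMARKS

Weak dependence, in the sense of a Poincaré inequality, makes a good dissimilarity concentrate. It does not make that dissimilarity learnable. A logarithmic Poincaré constant already allows a nearly exponential sample size. So the small-sample guarantees for classifiers such as gSAVG rest essentially on the assumption that the difference lies in a specified place.

Two gaps remain. The bound $D^{\exp(C\kappa)}$ uses a known factor space with nonnegative curvature, and we do not know whether $N(D,\kappa)$ is polynomial in $D$ for fixed $\kappa$ under (B1)–(B3) alone. Also, when $C_0\log D\le\kappa\le D^{o(1)}$, our bounds on $\log N$ differ by a factor of up to $\log D$.

The results concern orders of growth. The constants have not been optimized, and the dictionaries are too large for practical use. We therefore report no numerical study.

## SUPPLEMENTARY MATERIAL

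We write $\mathrm{KL}$ for relative entropy, $I$ for mutual information and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. On a factor space, $P_u$ is the reversible Markov semigroup generated by $\Delta_{\mathcal M}-\nabla\Psi\cdot\nabla$, where $\Delta_{\mathcal M}$ is the Laplace–Beltrami operator. We use the following published results.

**(F1)** Under (C1), $P_u(\theta,\cdot)$ satisfies $\mathrm{LSI}(2u)$, and
$$\mathrm{KL}\big(P_u(\theta,\cdot)\,\|\,P_u(\theta',\cdot)\big)\le d^2(\theta,\theta')/(4u).$$
Under (C2), $\operatorname{Var}_\nu(P_uf)\le e^{-2u/\kappa}\operatorname{Var}_\nu(f)$. See Bakry et al. (2014, Sections 4.2, 5.5 and 5.6) and Wang (2010).

**(F2)** $\mathrm{LSI}(K)$ is preserved by 1-Lipschitz maps, and becomes $\mathrm{LSI}(K+u)$ after convolution with $N(0,uI)$. If a law $\mu$ on a Euclidean space satisfies $\mathrm{LSI}(K)$, then $W_2^2(\rho,\mu)\le2K\,\mathrm{KL}(\rho\|\mu)$ for all $\rho$ (Otto and Villani, 2000; Gozlan, 2009).

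**(F3)** $I(W;W+\sqrt\tau G)=\frac12\int_0^{1/\tau}\mathrm{mmse}_{1/x}(W)\,dx$ (Guo et al., 2005). The integrand is nonincreasing, so $\mathrm{mmse}_\tau(W)\le2\tau\,I(W;W+\sqrt\tau G)$.

**(F4)** For jointly distributed square integrable random vectors $W$ and $W'$,
$$\big\|(EWW^\top)^{1/2}-(EW'W'^\top)^{1/2}\big\|_{HS}^2\le2E\|W-W'\|^2.$$
This is the inequality of Araki and Yamagami (1981) for the operators $x\mapsto\langle x,W\rangle$ and $x\mapsto\langle x,W'\rangle$.

**(F5)** Let $P$ be a trigonometric polynomial on $\mathbb R^t$ with values in a normed space, whose frequencies satisfy $\|v\|_1\le b$. Then
$$\|P(\theta)-P(\theta')\|\le b\,\|\theta-\theta'\|_\infty\sup\|P\|.$$
This is Bernstein's inequality for functions of exponential type (Boas, 1954, Chapter 11), applied on the line through $\theta$ and $\theta'$.

### Proof of Lemma 2.1

For each ordered pair $(P,P')$ in the net, use Kantorovich duality to choose a 1-Lipschitz $f$ with $\int f\,d(P'-P)=W_1(P,P')$. These functions form a dictionary of size at most $m^2$. Taking $P$ and $P'$ closest to $F_1$ and $F_2$, we obtain an $f\in\mathcal F$ with
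$$\int f\,d(F_2-F_1)\ge W_1(F_1,F_2)-4(0.03)\sqrt D\ge0.88\sqrt D.$$

On the ball in (B1), each $f\in\mathcal F$ takes values in an interval of length $2R\sqrt D$. By Hoeffding's inequality, all the sample means are within $\sqrt D/16$ of their expectations, except with probability at most $4m^2e^{-n/(512R^2)}\le1/D$.

On this event, the two sample means of $\hat f$ differ by at least $3\sqrt D/4$. Each population mean of $\hat f$ therefore lies on the correct side of their midpoint, at distance at least $\sqrt D/4$ from it. By (B2) and mollification, $\hat f(Z)$ has variance at most $\kappa$ given the training data and the class of $Z$. Chebyshev's inequality gives $\Delta\le16\kappa/D+1/D$. ∎

### Proof of Lemma 2.2

Let $\mu$ be the law of $W$, and let $Y=W+\sqrt\tau G$. Define
$$Af(x)=E\big[\,E[f(W)\mid Y]\ \big|\ W=x\big].$$
This is a self-adjoint Markov operator on $L^2(\mu)$ with spectrum in $[0,1]$, and
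$$\langle f,(1-A)f\rangle=E\big(f(W)-E[f(W)\mid Y]\big)^2.\tag{1}$$

Let $\mathcal R(\rho\|\mu)=\log\int(d\rho/d\mu)^2d\mu$ be the Rényi divergence of order two. We first recall why $A$ contracts it (Vempala and Wibisono, 2019; Chen, Chewi, Salim and Wibisono, 2022). Take $\rho\ll\mu$ and $0<u\le\tau$. Let $\rho_u$ and $\mu_u$ be the convolutions with $N(0,uI)$, and put $h=d\rho_u/d\mu_u$ and $z(u)=\int h^2d\mu_u$. By (F2), $\mu_u$ satisfies $\mathrm{LSI}(2K)$. Integration by parts gives
$$z'(u)=-\int\|\nabla h\|^2d\mu_u\le-\frac{\operatorname{Ent}_{\mu_u}(h^2)}{4K}\le-\frac{z\log z}{4K}.$$
The last step uses Jensen's inequality in the form $\int h\log h\,d\rho_u\ge z\log z$.

Hence $\mathcal R(\rho_\tau\|\mu_\tau)\le e^{-\tau/(4K)}\mathcal R(\rho\|\mu)$. The conditional law of $W$ given $Y$ is a kernel that sends $\rho_\tau$ to $\rho A$ and $\mu_\tau$ to $\mu$. By data processing,
$$\mathcal R(\rho A\|\mu)\le e^{-\tau/(4K)}\mathcal R(\rho\|\mu).$$

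For $x$ in the support of $\mu$, data processing and convexity give
$$\mathcal R(A(x,\cdot)\|\mu)\le\sup_{x'\in\operatorname{supp}\mu}\mathcal R\big(N(x,\tau I)\,\|\,N(x',\tau I)\big)\le4R^2D/\tau.$$
By the choice of $\ell$, it follows that $\mathcal R(A^\ell(x,\cdot)\|\mu)\le1$. Therefore
$$\|A^\ell\|_{HS}^2=\int e^{\mathcal R(A^\ell(x,\cdot)\|\mu)}\,d\mu(x)\le e.$$

So the spectral subspace of $A$ for $[1/2,1]$ has an orthonormal basis $\varphi_1,\dots,\varphi_k$ with $k\le e\,4^\ell$. Its projection $\Pi$ satisfies $1-\Pi\le2(1-A)$. Applying this and (1) to each coordinate of $W$, we get
$$E\Big\|W-\sum_{i=1}^k\varphi_i(W)\,E[\varphi_i(W)W]\Big\|^2\le2\,\mathrm{mmse}_\tau(W).$$
Let $S$ be the span of the vectors $E[\varphi_i(W)W]$. ∎

### Proof of Lemma 2.3

Let $(\Theta_u)_{u\ge0}$ be the stationary diffusion with semigroup $P_u$. Let $\mu_u^\theta$ be the law of $\Phi(\Theta_u)$ given $\Theta_0=\theta$. By (F1) and (F2), it satisfies $\mathrm{LSI}(2u)$.

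*Step 1: choice of the time.* Put $J_j=I(\Theta_0;\Theta_{j\kappa})$ for $j\ge1$. Conditioning on $q(\Theta_0)$ and using (C3) and (F1), we get
$$J_1\le10D+E\,\mathrm{KL}\big(P_\kappa(\Theta_0,\cdot)\,\|\,P_\kappa(q(\Theta_0),\cdot)\big)\le10D+\frac{\varepsilon^2D}{4\kappa}\le11D.$$
The Markov property and stationarity give
$$J_j-J_{j+1}=I(\Theta_\kappa;\Theta_{(j+1)\kappa}\mid\Theta_0)=E\,\mathrm{KL}\big(P_{j\kappa}(\Theta_\kappa,\cdot)\,\|\,P_{(j+1)\kappa}(\Theta_0,\cdot)\big).$$

Let $j_0=\lceil2e^{44\kappa/\varepsilon^2}\rceil$, so that $\sum_{j\le j_0}(j+1)^{-1}>44\kappa/\varepsilon^2$. The differences $J_j-J_{j+1}$ sum to at most $11D$. Hence some $j\le j_0$ satisfies
$$4(j+1)\kappa\,(J_j-J_{j+1})\le\varepsilon^2D.$$
Put $T=j\kappa$. By (F2) and data processing,
$$E\,W_2^2\big(\mu_T^{\Theta_\kappa},\mu_{T+\kappa}^{\Theta_0}\big)\le4(T+\kappa)(J_j-J_{j+1})\le\varepsilon^2D.\tag{2}$$

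*Step 2: the conditional second moments hardly depend on the start.* Define the matrices
$$H_u(\theta)=\Big(\int xx^\top d\mu_u^\theta(x)\Big)^{1/2},\qquad H=H_T.$$
By (2) and (F4),
$$E\|H(\Theta_\kappa)-H_{T+\kappa}(\Theta_0)\|_{HS}^2\le2\varepsilon^2D.$$
The best predictor of $H(\Theta_\kappa)$ from $\Theta_0$ is $P_\kappa H(\Theta_0)$. Write $\operatorname{Var}H$ for the sum of the variances of the entries under $\nu$. Then (F1) gives
$$2\varepsilon^2D\ge\operatorname{Var}H-\operatorname{Var}P_\kappa H\ge(1-e^{-2})\operatorname{Var}H.$$
For independent $\Theta,\Theta'\sim\nu$, this yields
$$E\|H(\Theta)-H(\Theta')\|_{HS}^2=2\operatorname{Var}H\le6\varepsilon^2D.\tag{3}$$

*Step 3: the conditional laws have small rank.* Take $\tau=\varepsilon^2/20$. Conditioning on $q(\Theta)$ as in Step 1, we get
$$I\big(\Phi(\Theta);\Phi(\Theta)+\sqrt\tau G\big)\le10D+\frac{E\|\Phi(\Theta)-\Phi(q(\Theta))\|^2}{2\tau}\le20D.$$
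By (F3), $\mathrm{mmse}_\tau(\Phi(\Theta_T))\le2\varepsilon^2D$. Revealing $\Theta_0$ can only decrease this error on average.

Apply Lemma 2.2 to each $\mu_T^\theta$ with $K=2T$. Let $k=\lfloor e\,4^\ell\rfloor$ be the resulting bound on the dimension. Since $T\le j_0\kappa$, we have $k\le D^{\exp(C\kappa)}$. Define
$$\eta(\theta)=\min_{\dim S\le k}\|(1-\Pi_S)H(\theta)\|_{HS},$$
where $\Pi_S$ is the orthogonal projection onto $S$. Since
$$\|(1-\Pi_S)H(\theta)\|_{HS}^2=\int\operatorname{dist}^2(x,S)\,d\mu_T^\theta(x),$$
Lemma 2.2 gives $E\,\eta(\Theta)^2\le4\varepsilon^2D$.

*Step 4: one subspace serves for all starting points.* By (3) and Step 3, there is a point $\theta'$ with
$$\eta(\theta')+\big(E\|H(\Theta)-H(\theta')\|_{HS}^2\big)^{1/2}\le(2+\sqrt6)\,\varepsilon\sqrt D\le5\varepsilon\sqrt D.$$
Let $S$ attain $\eta(\theta')$. Stationarity and the triangle inequality give
$$E\operatorname{dist}^2(\Phi(\Theta),S)=E\|(1-\Pi_S)H(\Theta)\|_{HS}^2\le25\varepsilon^2D.\qquad∎$$

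### Proof of Theorem 2.4

(a) Choose $k\le(1+200R)^D$ points in the ball of (B1) such that every point of the ball is within $0.01\sqrt D$ of one of them. Put $l=\lceil100R\rceil k$, and consider the distributions on these points whose masses are multiples of $1/l$.

Moving mass to the nearest chosen point costs at most $0.01\sqrt D$ in $W_1$. Rounding the masses costs at most $(k/l)\,2R\sqrt D\le0.02\sqrt D$. So these distributions form a net, of size at most $2^{k+l}$. Now apply Lemma 2.1.

(b) Let $g_1,\dots,g_m$ be 1-Lipschitz maps from $\mathcal M$ to the ball of (B1), at pairwise $L^2(\nu)$-distance more than $30\varepsilon\sqrt D$. The map
$$\Phi=m^{-1/2}(g_1,\dots,g_m):\mathcal M\to\mathbb R^{mD}$$
satisfies the hypotheses of Lemma 2.3. Let $S$ be the resulting subspace. Its dimension is at most $k=D^{\exp(C\kappa)}$, which does not depend on $m$.

Every coordinate of $\Pi_S\Phi$ lies in the function space $\mathcal U=\{\langle x,\Phi\rangle:x\in S\}$, which has dimension at most $k$. Hence
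$$\frac1m\sum_{i=1}^m\operatorname{dist}_{L^2(\nu)}^2(g_i,\mathcal U^D)\le25\varepsilon^2D.$$
At least $3m/4$ of the maps are therefore within $10\varepsilon\sqrt D$ of $\mathcal U^D$. Their projections onto $\mathcal U^D$ have norm at most $R\sqrt D$ and are more than $10\varepsilon\sqrt D$ apart. Comparing volumes gives $m\le2(1+200R)^{kD}$.

Take a maximal family of such maps. Every admissible map is within $30\varepsilon\sqrt D=0.03\sqrt D$ of one of them in $L^2(\nu)$. So the laws of the $g_i(\Theta)$ form a net for the populations generated by $\mathcal M$. Lemma 2.1 completes the proof, after enlarging $C$. ∎

### Proof of Lemma 3.1

Let $w=\lfloor s/100\rfloor$, and let $b$ be the number of $v\in\mathbb Z^t$ with $\|v\|_1\le w$. If $w\ge1$, then
$$b\le\binom{2t+w}{w}\le\Big(\frac{3et}{w}\Big)^w\le\Big(\frac{300et}{s}\Big)^{s/100}\le\Big(\frac{2t}{s}\Big)^{s/10}\le Q^{1/10}.$$
Here we used that $x\mapsto(3et/x)^x$ increases on $(0,3t]$, and that $300e\le2^{10}$. If $w=0$, then $b=1\le Q^{1/10}$.

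Choose a prime $p$ with $b<p\le2b$. Since $p>w$, a nonzero $v$ with $\|v\|_1\le w$ is nonzero modulo $p$. For $a$ uniform modulo $p$, such a $v$ lies in $L$ with probability $1/p$. There are fewer than $p$ such vectors, so some $a$ excludes them all. For this $a$, every nonzero $v\in L$ satisfies $\|v\|^2\ge\|v\|_1\ge w+1\ge s/100$. This is property 1.

Let $\mathcal A$ be the set of integer vectors with exactly $s$ nonzero entries, each of absolute value at most $r$. Then $|\mathcal A|=\binom ts(2r)^s\ge Q$. Let $U$ be uniform on $\mathcal A$. It has mean zero and covariance at most $\sigma^2I_t$.

Partition $\mathcal A$ into at most $p$ classes according to the value of $\langle a,u\rangle$ modulo $p$. Given $U$, draw $U'$ uniformly from its class. Let $\pi$ be the law of $V=U-U'$. It is symmetric and supported on $L$, and $\|V\|_1\le2sr$. Also,
$$E\langle V,x\rangle^2=2E\operatorname{Var}\big(\langle U,x\rangle\mid\text{class}\big)\le2\sigma^2\|x\|^2.$$
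This is property 2. Given a class $\mathcal C$, any value of $V$ has probability at most $1/|\mathcal C|$. Therefore
$$\pi(v)\le\sum_{\mathcal C}\frac{|\mathcal C|}{|\mathcal A|}\cdot\frac1{|\mathcal C|}\le\frac pQ\le2Q^{-9/10},$$
which gives property 3. ∎

### Proof of Lemma 3.2

Put $k=128sr$, so that $k^t\le e^{D/800}$.

(a) The torus is flat, so (C1) holds. Its characters are the functions $e^{i\langle v,\theta\rangle}$ with $v\in L$, and their Laplace eigenvalues are $\|v\|^2/(16\sigma^2D)$. By Lemma 3.1, (C2) holds with constant $1600\sigma^2D/s=1600r^2D/t$.

For (C3), round a representative of $\theta$ to the grid $(2\pi/k^2)\mathbb Z^t$. This gives at most $k^{2t}\le e^{10D}$ values. The error in the metric of $\mathcal M$ is at most
$$4\sigma\sqrt D\cdot\frac{\pi\sqrt t}{k^2}\le\frac{4\pi}{128^2}\sqrt D\le\varepsilon\sqrt D.$$

(b) Let $\Gamma$ be the grid $(2\pi/k)\mathbb Z^t$ modulo $2\pi\mathbb Z^t$. Let $\mathcal N$ be a $\frac12$-net of the unit sphere of $\mathbb R^t$ with at most $5^t$ points. Consider the vectors
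$$\xi_j(\theta),\qquad\xi_1(\theta)-\xi_2(\theta'),\qquad\partial_x\xi_j(\theta)\qquad(\theta,\theta'\in\Gamma,\ x\in\mathcal N,\ j=1,2).$$
There are at most $2k^{2t}$ of them. Each has law $N(0,\lambda^2I_D)$. For the three types, $\lambda^2$ equals $1$, $2$ and $E\langle V,x\rangle^2\le2\sigma^2$, respectively.

By the standard chi-square bounds, the norm of such a vector lies between $0.9\lambda\sqrt D$ and $1.1\lambda\sqrt D$, except with probability at most $2e^{-D/200}$. So all these bounds hold together, except with probability at most $4k^{2t}e^{-D/200}\le4e^{-D/400}$. Assume that they hold.

Every $\theta$ is within $\pi/k\le1/(40sr)$ of $\Gamma$ in the maximum norm, and all frequencies satisfy $\|v\|_1\le2sr$. By (F5), moving $\theta$ to the grid changes $\xi_j$, or its derivative, by at most $1/20$ of its supremum norm. Hence
$$\sup\|\xi_j\|\le\tfrac{20}{19}(1.1)\sqrt D\le1.16\sqrt D,$$
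$$\sup\|\nabla\xi_j\|_{op}\le\tfrac{20}{19}\cdot2\cdot1.1\sqrt2\,\sigma\sqrt D\le4\sigma\sqrt D.$$
The second bound says that $\xi_j$ is 1-Lipschitz on $\mathcal M$. Finally, for all $\theta$ and $\theta'$,
$$\|\xi_1(\theta)-\xi_2(\theta')\|\ge\big(0.9\sqrt2-2(1.16)/20\big)\sqrt D\ge\sqrt D.$$

(c) Condition on $\Theta_1,\dots,\Theta_m$, and form the $m\times D$ matrix with rows $\xi(\Theta_i)$. Its columns are independent $N(0,\Sigma)$ vectors, where
$$\Sigma_{il}=\sum_v\pi(v)\cos\langle v,\Theta_i-\Theta_l\rangle.$$
The diagonal entries equal $1$. For $i\ne l$, the symmetry of $\pi$ and Parseval's identity give $E\,\Sigma_{il}^2=\sum_v\pi(v)^2$. Thus $\zeta=\|\Sigma-I_m\|_{HS}$ satisfies $E\zeta\le\sqrt2\,mQ^{-9/20}$.

Suppose that $\zeta\le1/2$. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$,
$$\mathrm{KL}\big(N(0,\Sigma)^{\otimes D}\,\|\,N(0,I_m)^{\otimes D}\big)\le D\zeta^2/2.$$
By Pinsker's inequality, the conditional total variation distance is at most $\sqrt D\,\zeta/2$. This bound also holds when $\zeta>1/2$, because the hypothesis of the lemma forces $D\ge16$. Averaging over the $\Theta_i$ proves the claim. ∎

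### Proof of Theorem 3.3

Suppose that $s\le t$ and $r$ satisfy
$$t\log(128sr)\le D/800,\qquad1600r^2D/t\le\kappa,\qquad Q\ge D^{15},\tag{4}$$
and that $n\le Q^{1/3}$. By Lemma 3.2(a), $\mathcal M$ is a factor space with constant $\kappa$.

Draw $(F_1,F_2)$ at random as in Section 3. Fix the class of $Z$, and apply Lemma 3.2(c) to the two independent maps. The joint law of all $2n+1$ observations is then within total variation distance
$$(2n+1)\sqrt D\,Q^{-9/20}\le3\sqrt D\,Q^{-7/60}\le3D^{-5/4}$$
of the law of independent standard normal vectors. The latter law does not depend on the class of $Z$. So every classifier, randomized or not, has $E\Delta\ge\frac12-3D^{-5/4}$, where the expectation is over $(\xi_1,\xi_2)$.

By Lemma 3.2(b), some realization with all the properties listed there has
$$\Delta\ge\tfrac12-3D^{-5/4}-4e^{-D/400}\ge\tfrac12-\tfrac1D$$
when $D$ is large. This pair is generated by $\mathcal M$ with $R=2$. Its supports are at distance at least $\sqrt D$, so (B3) holds. It remains to choose the parameters.

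(a) Put $c_1=1/(3200\cdot800)$, and take
$$r=1,\qquad t=\lceil1600D/\kappa\rceil,\qquad s=\lfloor e^{c_1\kappa}/128\rfloor.$$
Since $t\le3200D/\kappa$, the first two conditions in (4) hold. Since $\kappa\le\log D$, we have $s\le D^{c_1}$ and $t\ge D/\log D$. So $2t/s\ge\sqrt D$ for large $D$, and $Q\ge D^{s/2}$.

If $C_0$ is large enough, then $s\ge\max\{30,\,6e^{c_1\kappa/2}\}$. This gives the third condition in (4), and also $Q^{1/3}\ge D^{\exp(c_1\kappa/2)}$.

(b) Take $C_0\ge8\cdot10^6$, and put
$$s=t=\Big\lfloor\frac{D}{2400\log D}\Big\rfloor,\qquad r=\Big\lfloor\Big(\frac{\kappa t}{1600D}\Big)^{1/2}\Big\rfloor.$$
Write $x=\kappa/\log D\ge C_0$. For large $D$ we have $t\ge D/(4800\log D)$, and so $\kappa t/(1600D)\ge x/C_0\ge1$. Hence $r\ge1$ and $2r\ge\max\{2,\sqrt{x/C_0}\}$. It follows that $\log(2r)\ge c_2\log x$ for an absolute constant $c_2>0$.

Since $\kappa\le D$, we have $128sr\le D^3$, which gives the first condition in (4). The second holds by the choice of $r$. Finally,
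$$\log Q=t\log(2r)\ge\frac{c_2}{4800}\cdot\frac{D\log(\kappa/\log D)}{\log D}.$$
This gives the third condition for large $D$, and the stated range of $n$. ∎

### Proof of Theorem 3.4

For $\kappa\le D/100$ we have $17\kappa/D<1/4$, so the upper bounds follow from Theorem 2.4. The lower bounds follow from Theorem 3.3, after decreasing $c$. For the third line, note that $\log(\kappa/\log D)\ge(\beta/2)\log D$ when $\kappa\ge D^\beta$ and $D$ is large. The two equivalences follow from the first line and the monotonicity of $N_f$ in $\kappa$. ∎
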